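# The Cox–Freedman Phenomenon for Fixed Priors on Sobolev Spaces: A Thin-Shell Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the undercoverage of nonparametric credible balls can be cured by a better choice of prior. Take any prior that does not depend on the sample size and gives positive probability to an open Sobolev ball. We prove that the worst-case coverage of its uninflated $L^2$ credible balls over that Sobolev ball tends to zero along sample sizes of density one. The credible ball may be the smallest one or, under a second moment condition, the one centered at the posterior mean. This holds in the Gaussian sequence model at every positive smoothness, and for densities and exponential family regression means at smoothness above $1/2$. It persists in the weaker norms $H^{-s}$ with $0<s<1/4$. In the sequence model $1/4$ is the threshold: for $s>1/4$, one explicit prior on infinitely smooth sequences has asymptotically valid coverage uniformly over $\ell_2$. The main tool is a thin-shell inequality for posteriors that needs no structure of the prior beyond boundedness.

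*AMS subject classifications:* Primary 62C10; secondary 62G15, 62G08.

*Keywords and phrases:* credible ball, frequentist coverage, Gaussian sequence model, thin shell, tuning prior.

## 1. Introduction

In a regular parametric model, a smooth prior on the parameter set produces credible balls that are asymptotic confidence sets. Cox [4] and Freedman [10] showed that this fails in infinite dimensions for Gaussian priors; see also [14]. Shang and Cheng [19] attributed the failure to the rigidity of those priors. They restored coverage on a Sobolev space with *tuning priors*, which live on that space but change with the sample size $n$. Other remedies take a prior too rough to live on the space [13], inflate the radius [21], or weaken the norm [3, 17, 19]. Nickl [16] discusses the practical appeal of avoiding inflation.

These results leave open whether a remedy is needed at all. Gaussian priors form a small family. Might some more flexible prior on the Sobolev space, chosen once for all $n$, have ordinary $L^2$ credible balls that are *honest*, meaning asymptotically valid uniformly over Sobolev balls?

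Our main result says no. In the Gaussian sequence model, if a fixed prior gives positive probability to an open subset of a Sobolev space, then its worst-case coverage on that subset tends to zero along sample sizes of density one. This applies to smallest credible balls and, if the prior has a finite second moment, to balls around the posterior mean. Thus a prior whose balls are honest on an open Sobolev ball must give that ball probability zero. We prove a version for self-similar classes, and extend the Sobolev result to densities and regression means of smoothness above $1/2$.

Our second result locates, in the sequence model, how far the norm must be weakened. The obstruction persists in $H^{-s}$ for $s<1/4$. For every $s>1/4$, one hierarchical prior on infinitely smooth sequences is honest over all of $\ell_2$. The weak Bernstein–von Mises theory of [3, 17, 19] uses summable weights, which on this scale means $s>1/2$. In the range $1/4<s<1/2$ the minimax rate is slower than $n^{-1/2}$, and our credible radius adapts to it without self-similarity. We do not settle $s=1/4$.

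The closest negative results concern specific priors: Gaussian priors in [4, 10, 13], and Gaussian priors with random or estimated regularity in [21, 22]. General lower bounds [15, 18] say that honest balls at smoothness $\beta$ need radius at least of order $n^{-2\beta/(4\beta+1)}$. They do not exclude credible balls with a larger radius, such as the minimax radius $n^{-\beta/(2\beta+1)}$. Our theorem makes no assumption on the radius.

The key step is that, for most $n$, the squared distance to the posterior mean is sharply concentrated under the posterior. Its proof combines several known ideas. Bounding posterior covariances by averaging over the signal strength appears in [1, 7, 8]. Estimating the loss by a U-statistic is due to [18]. Our variance calculation is a leave-one-out stability argument in the spirit of [6], with a Gaussian counterpart in [2]. We then use the random-sign alternatives of [12] and a category argument as in [9].

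Section 2 states the results for the Gaussian sequence model, and Section 3 treats regression and density estimation. Section 4 gives the thin-shell inequality and its finite-sample consequences. All proofs are in the supplement following the references.

## 2. Gaussian Sequence Model

We observe $D_n=(Z_1,\dots,Z_n)$, where $Z_i=\theta+\xi_i$, $\theta\in\ell_2$, and all coordinates of all $\xi_i$ are independent $N(0,1)$. The sample mean $Y$ is sufficient, so this is the usual sequence model with noise level $n^{-1/2}$.

Write $|\cdot|$ for the $\ell_2$ norm and $\theta_{(l)}=(\theta_j)_{2^l\le j<2^{l+1}}$ for the $l$th dyadic block. For $\beta>0$, the Sobolev space $H^\beta$ has norm $\|\theta\|_\beta^2=\sum_j j^{2\beta}\theta_j^2$. For $s\ge0$, the space $H^{-s}$ has norm

$$\|\theta\|_{-s}^2=\sum_{l\ge0}2^{-2ls}|\theta_{(l)}|^2=:\sum_{j\ge1}a_j\theta_j^2 .$$

Thus $j^{-2s}\le a_j\le4^sj^{-2s}$, and $s=0$ gives the $\ell_2$ norm.

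Fix $\alpha\in(0,1)$ and a Borel prior $\Pi$ on $\ell_2$ that does not depend on $n$. For $c\in H^{-s}$, let $r_n(c)$ be the least $r$ such that $\Pi(\|\theta-c\|_{-s}\le r\mid D_n)\ge1-\alpha$. We consider balls

$$C_n=\{\theta:\|\theta-c_n\|_{-s}\le r_n\},$$

with measurable center and radius, of either of two types.

**(M)** The center $c_n$ is the posterior mean $\bar\theta_n$, and $r_n=r_n(c_n)$. For this type we always assume $\int|\theta|^2d\Pi<\infty$.

**(S)** The ball is a smallest credible ball up to a negligible tolerance: $r_n(c_n)^2\le r_n^2\le\inf_c r_n(c)^2+1/n$. No moment is assumed.

The coverage at $\theta$ is $\operatorname{cov}_n(\theta)=P_\theta(\theta\in C_n)$.

### 2.1. Credible Balls in Strong Topology

**Theorem 2.1.** *Let $\beta>0$ and $0\le s<1/4$, and let $C_n$ be of type (M) or (S).*

*(1) If $U$ is open in $H^\beta$ and $\Pi(U)>0$, then*

$$\lim_{n\to\infty}\frac1n\sum_{k=1}^n\ \inf_{\theta\in U}\operatorname{cov}_k(\theta)=0 .$$

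*(2) If $\Pi(U)>0$ for every nonempty open $U\subset H^\beta$, then $\liminf_n\operatorname{cov}_n(\theta)=0$ for all $\theta$ in a dense $G_\delta$ subset of $H^\beta$.*

Part (1) is equivalent to convergence to zero along a set of integers of density one. The set $U$ may be arbitrarily small, and the prior may put most of its mass outside $H^\beta$. Failure at prior-almost every point, as in [4], cannot hold in this generality, since $\Pi$ could be a smooth prior on finitely many coordinates.

**Remark 2.1.** Both main hypotheses are needed. The prior $\bigotimes_jN(0,j^{-2\gamma-1})$ with $0<\gamma<\beta$ has coverage tending to one uniformly on balls of $H^\beta$ [13, Theorem 4.2], but gives $H^\beta$ probability zero. The tuning priors of [19, Theorem 2.1(1)] have full support in $H^\beta$ and coverage tending to one at each of its points, but depend on $n$. By Part (2), no fixed prior can have both of these last two properties.

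The same obstruction arises under self-similarity with unknown smoothness. For $R\ge1$, define

$$\mathcal S(R)=\{\theta:\ \text{for some }\beta\in[1/R,R],\ \ R^{-1}\le2^{l\beta}|\theta_{(l)}|\le R\ \text{ for all }l\ge0\}.$$

**Theorem 2.2.** *Let $0\le s<1/4$, and let $C_n$ be of type (M) or (S). If $\Pi(\mathcal S(R_0))>0$ for some $R_0$, then*

$$\lim_{R\to\infty}\ \limsup_{n\to\infty}\ \frac1n\sum_{k=1}^n\ \inf_{\theta\in\mathcal S(R)}\operatorname{cov}_k(\theta)=0 .$$

By the law of large numbers, every mixture of the priors $\bigotimes_jN(0,\tau^2j^{-2\beta-1})$ over $\tau,\beta>0$ gives positive probability to some $\mathcal S(R_0)$.

**Remark 2.2.** The proofs move the squared loss by an amount that may be of smaller order than $r_n^2$. The theorems therefore concern uninflated balls only, and are compatible with the positive results for inflated balls in [21].

### 2.2. Credible Balls in Weak Topology

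Let $\Pi_*$ be the prior with independent blocks given by

$$\theta_{(l)}\mid v_l\sim N(0,v_lI),\qquad v_l\ \text{has density }2\delta_l^2v^{-3}\text{ on }[\delta_l,\infty),\qquad\delta_l=e^{-l^2}.$$

Scale mixtures of this kind go back to Strawderman [20], and block priors were used for adaptive estimation by Gao and Zhou [11]. Since $Ev_l=2\delta_l$, we have $\int\|\theta\|_\beta^2\,d\Pi_*<\infty$ for every $\beta$. Each block has a positive density, so $\Pi_*$ gives positive probability to every nonempty open subset of every $H^\beta$.

**Theorem 2.3.** *Let $s>1/4$, and let $C_n$ be the ball of type (M) under $\Pi_*$.*

*(1) $\lim_n\inf_{\theta\in\ell_2}\operatorname{cov}_n(\theta)=1-\alpha$.*

*(2) For every $l_0$, $\operatorname{cov}_n(\theta)\to1-\alpha$ uniformly over those $\theta\in\ell_2$ with $|\theta_{(l)}|^2\ge2^le^{-l^2}$ for all $l\ge l_0$.*

*(3) If $s<1/2$, then for all $\beta,M>0$,*

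$$\sup_{\|\theta\|_\beta\le M}E_\theta r_n^2=O\big(n^{-2(\beta+s)/(2\beta+1)}\big).$$

The rate in Part (3) is the minimax rate for this loss. Theorems 2.1 and 2.3 together give a phase transition in the norm.

**Corollary 2.4.** *Let $U$ be an open ball of $H^\beta$, $\beta>0$, and let $s\ge0$ with $s\ne1/4$. There is a fixed prior with finite second moment and $\Pi(U)>0$ whose balls of type (M) satisfy*

$$\liminf_n\ \inf_{\theta\in U}\operatorname{cov}_n(\theta)\ge1-\alpha$$

*if and only if $s>1/4$.*

A related exponent appears in [5], where frequentist confidence sets in Wasserstein distance adapt fully in dimensions up to four. That result concerns the size of confidence sets. Corollary 2.4 imposes no requirement on size.

## 3. Nonparametric Regression and Density Models

Now let $Z_1,Z_2,\dots$ be iid with law $P_\theta$, where $\theta$ lies in a Borel set $\Theta\subset\ell_2$.

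**Assumption A1.** There are statistics $W(Z)=(W_j(Z))_{j\ge1}$ such that, for all $\theta\in\Theta$, $E_\theta W_j(Z)=\theta_j$ and

$$\sigma^2(\theta):=\sup_gE_\theta\{g^TW(Z)\}^2<\infty,$$

where $g$ ranges over finitely supported unit vectors.

Note that $|\theta|\le\sigma(\theta)$. For balls of type (M), the moment condition is now $\int\sigma^2(\theta)\,d\Pi<\infty$.

**Example 3.1** (Gaussian sequence model). Take $W(Z)=Z$. Then $\sigma^2(\theta)=1+|\theta|^2$, so the moment condition agrees with that of Section 2.

**Example 3.2** (Exponential family regression). Let $Z=(X,Y)$, where $X$ has a known law, and let $(\varphi_j)$ be a uniformly bounded orthonormal basis of $L^2(P_X)$. Given $X$, the response $Y$ follows a regular one-parameter natural exponential family with mean $f_\theta(X)$, where $f_\theta=\sum_j\theta_j\varphi_j$. This includes Gaussian, binary and Poisson regression. Let $\Theta$ consist of those $\theta$ for which $f_\theta$ takes values, almost surely, in a compact subset of the open interval of possible means. Take $W_j=Y\varphi_j(X)$. Then $\sigma^2(\theta)\le\|E_\theta(Y^2\mid X)\|_\infty$.

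**Example 3.3** (Density estimation). Let $1,\varphi_1,\varphi_2,\dots$ be a uniformly bounded orthonormal basis of $L^2[0,1]$, and let $Z$ have density $f_\theta=1+\sum_j\theta_j\varphi_j$. Let $\Theta$ consist of those $\theta$ for which $f_\theta$ is essentially bounded away from zero and infinity. Take $W_j=\varphi_j(Z)$. Then $\sigma^2(\theta)\le\|f_\theta\|_\infty$.

**Theorem 3.1.** *In Examples 3.2 and 3.3, let $\beta>1/2$ and $0\le s<1/4$. Let $\Pi$ be a fixed prior on $\Theta$, and let $C_n$ be of type (M) or (S). Then both parts of Theorem 2.1 hold, with $H^\beta$ replaced by its open subset $H^\beta\cap\Theta$.*

In Example 3.2 the prior may be specified through any link function. The credible balls, however, are for the conditional mean and not for the natural parameter.

## 4. Thin-Shell Concentration of the Posterior

Let $\mathbb P$ and $\mathbb E$ refer to the joint law in which $\theta\sim\Pi$ and the observations are then drawn from $P_\theta$. Let $\Gamma_n$ be the posterior covariance operator, and $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm.

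**Theorem 4.1** (Thin shell). *Suppose Assumption A1 holds and $\sigma(\theta)\le\sigma$ for $\Pi$-almost all $\theta$. Let $A$ be a symmetric matrix acting on finitely many coordinates, and put $Q_n=(\theta-\bar\theta_n)^TA(\theta-\bar\theta_n)$. Then, for every $m\ge2$,*

$$\sum_{n>m}\mathbb E\Big\{\operatorname{Var}(Q_n\mid D_n)+\|A\Gamma_n\|_{HS}^2\Big\}\le\frac{43\,\sigma^4\|A\|_{HS}^2}{m-1}.$$

A Gaussian posterior with covariance $I/n$ on these coordinates has $\operatorname{Var}(Q_n\mid D_n)=2\|A\|_{HS}^2/n^2$. Theorem 4.1 gives a bound of the same order, on average over $n$, even for discrete or multimodal priors.

The next result says that a draw from the prior is typically outside its credible ball or close to the boundary. A small high-frequency perturbation then moves it outside.

**Proposition 4.2.** *Suppose Assumption A1 holds. Let $m\ge2$ and $K\ge1$ be integers, and let $\sigma\ge1$, $\omega>0$ and $\varepsilon\ge0$. Suppose a Borel set $E\subset\Theta$ satisfies*

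$$\Pi(E)\ge1-\varepsilon,\quad\sup_{E}\sigma(\theta)\le\sigma,\quad\sup_{E}\sum_{j>K}a_j\theta_j^2\le\omega,\quad\frac{\sigma^2}m\Big(\sum_{j\le K}a_j^2\Big)^{1/2}\le\omega.\tag{4.1}$$

*Let $C_n$ be of type (S), or of type (M) with $\int\sigma^2(\theta)\,d\Pi\le\sigma^2$. For $L>0$, let $B_n$ be the event that $\theta+h\in C_n$ for some finitely supported $h$ with $h_1=\dots=h_K=0$ and $\|h\|_{-s}^2\ge L\omega$. Then*

$$\frac1m\sum_{m<n\le2m}\mathbb P(B_n)\le C_\alpha(\varepsilon+L^{-1/3}),$$

*where $C_\alpha$ depends only on $\alpha$.*

Here is how Theorem 2.1 follows when $s=0$. The prior gives positive probability to a compact subset of $U$. On this subset the energy beyond frequency $K$ is uniformly $o(K^{-2\beta})$. Hence (4.1) holds with $\omega=o(m^{-4\beta/(4\beta+1)})$, once the posterior has concentrated on the subset. However, $U$ has room for perturbations of energy of exact order $m^{-4\beta/(4\beta+1)}$ that cannot be consistently detected. These perturbations destroy coverage.

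Proposition 4.2 also applies to a prior that is chosen afresh each time the sample size doubles, provided that it stays on a fixed Sobolev ball.

**Corollary 4.3.** *In the sequence model, let $0\le s<1/4$ and $\beta,M,\delta>0$. There is $M'$ such that, for every $m\ge2$, every prior on $\{\|\theta\|_\beta\le M\}$ and either type of ball,*

$$\frac1m\sum_{m<n\le2m}\ \inf_{\|\theta\|_\beta\le M'}\operatorname{cov}_n(\theta)\le\delta .$$

---

# Supplement

Sections S.1 and S.3 use Proposition 4.2, which is proved independently of them in Section S.4. Positive constants $c,C$ may change from line to line.

## S.1. Proofs in Section 2.1

For integers $N,m\ge1$ and $\zeta\in(0,1]$, put $\tau^2=\zeta/(m\sqrt N)$. Let $\mathcal H(N,m,\zeta)$ consist of the sequences with $h_j=\pm\tau$ for $N\le j<2N$ and $h_j=0$ otherwise. For $0\le s<1/4$, they satisfy

$$|h|^2=\frac{\zeta\sqrt N}m,\qquad\|h\|_{-s}^2\ge\frac{\zeta N^{1/2-2s}}{2m},\qquad\|h\|_\beta^2\le\frac{4^\beta\zeta N^{2\beta+1/2}}m.\tag{S.1}$$

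Write $E_h$ for the uniform average over this set.

**Lemma S.1.** *In the sequence model, for $n\le3m$, every $\theta$ and every event $B$ determined by $D_n$,*

$$E_hP_{\theta+h}(B)\le e^{9/4}P_\theta(B)^{1/2}.$$

*Proof.* The likelihood ratio of the mixture with respect to $P_\theta$ has second moment

$$E_{h,h'}\exp(nh^Th')=\cosh(n\tau^2)^N\le\exp(n^2\tau^4N/2)\le e^{9/2}.$$

Apply the Cauchy–Schwarz inequality. ∎

We use three further facts.

(a) By the law of large numbers for the $W_j$, the parameter is $\mathbb P$-almost surely a function of the whole data sequence. Martingale convergence therefore gives $\Pi(E\mid D_m)\to1\{\theta\in E\}$ almost surely, for each Borel set $E$.

(b) Given $D_m$, the ball $C_{m+n}$ is a ball of the same type for the prior $\Pi(\cdot\mid D_m)$ and $n$ new observations. Proposition 4.2 can thus be applied conditionally, with $E,K,\omega$ depending on $D_m$. It then bounds an average over total sample sizes $2m<n\le3m$, which we denote by $\operatorname{Av}_m$.

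(c) If $x_n\in[0,1]$ and $\limsup_m\operatorname{Av}_mx_n\le\delta$, then $x^*=\limsup_nn^{-1}\sum_{k\le n}x_k$ is at most $\delta$. Indeed, splitting the sum up to $3m$ at $2m$ gives $3x^*\le2x^*+\delta$.

**Proof of Theorem 2.1.** *Part (1).* The restriction of $\Pi$ to the Polish space $H^\beta$ is a finite Borel measure. Hence there is a set $E\subset U$, compact in $H^\beta$, with $\Pi(E)>0$. Put

$$N=\lceil m^{2/(4\beta+1)}\rceil,\qquad\rho_m=N^{1/2-2s}/m\asymp N^{-2\beta-2s}.$$

By (S.1) and compactness, we can fix $\zeta$ so small that $E+\mathcal H(N,m,\zeta)\subset U$ for all $m$. For $2m<n\le3m$, let $B_n^*$ be the event that $\theta+h\in C_n$ for some $h\in\mathcal H(N,m,\zeta)$. We claim that

$$\operatorname{Av}_m\mathbb P(\theta\in E,\ B_n^*)\to0.\tag{S.2}$$

Fix $\varepsilon>0$. Choose $\sigma\ge\max\{1,\sup_E\sigma(\theta)\}$, and for type (M) also require $\varepsilon\sigma^2\ge\int\sigma^2(\theta)\,d\Pi$. Let $G_m$ be the event that $\Pi(E\mid D_m)\ge1-\varepsilon$ and, for type (M), that $\mathbb E(\sigma^2(\theta)\mid D_m)\le\sigma^2$. By (a) and Markov's inequality,

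$$\mathbb P(\theta\in E,\ G_m^c)\le\varepsilon+o(1).$$

Compactness gives $\sup_E\sum_{j>K}j^{2\beta}\theta_j^2\to0$ as $K\to\infty$. For $K=\lceil\eta N\rceil$ with $\eta>0$ fixed, it follows that, as $m\to\infty$,

$$\sup_E\sum_{j>K}a_j\theta_j^2=o(\rho_m),\qquad\frac{\sigma^2}m\Big(\sum_{j\le K}a_j^2\Big)^{1/2}\le C\sigma^2\eta^{1/2-2s}\rho_m .$$

Since $s<1/4$, letting $\eta\to0$ slowly gives $K=o(N)$ and $\omega=o(\rho_m)$ that satisfy the last two conditions of (4.1).

For large $m$, every $h\in\mathcal H(N,m,\zeta)$ vanishes on the first $K$ coordinates. By (S.1), it has $\|h\|_{-s}^2\ge L_m\omega$ with $L_m\to\infty$. Applying (b) on $G_m$ bounds the left side of (S.2) by $(1+C_\alpha)\varepsilon+o(1)$. As $\varepsilon$ is arbitrary, (S.2) follows.

Now fix $\theta\in E$ and regard $B_n^*$ as an event for the data. It does not depend on $h$, and it contains each event $\{\theta+h\in C_n\}$. By Lemma S.1,

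$$\inf_U\operatorname{cov}_n\le E_hP_{\theta+h}(\theta+h\in C_n)\le e^{9/4}P_\theta(B_n^*)^{1/2}.\tag{S.3}$$

Integrate with respect to $\Pi(\cdot\mid E)$ and average over $n$. Jensen's inequality, (S.2) and (c) finish the proof.

*Part (2).* The map $\theta\mapsto P_\theta$ is continuous in total variation on $H^\beta$, and $C_n$ is closed. By the reverse Fatou lemma, $\operatorname{cov}_n$ is upper semicontinuous. Hence

$$O_k=\bigcup_{n\ge k}\{\theta\in H^\beta:\operatorname{cov}_n(\theta)<1/k\}$$

is open. By Part (1) it meets every nonempty open set. Baire's theorem shows that $\bigcap_kO_k$ is a dense $G_\delta$. ∎

**Proof of Theorem 2.2.** Put $\mathcal S_0=\mathcal S(R_0)$. Each $\theta\in\mathcal S_0$ has a unique exponent $\beta(\theta)$. Unmarked constants in this proof depend only on $R_0$ and $s$.

We first estimate the exponent from $D_m$. Take $l=\lfloor\log_2m/(2R_0+2)\rfloor$, and let $\hat\beta$ be $-l^{-1}\log_2|Y_{(l)}|$, truncated to $[1/R_0,R_0]$. The expected noise energy in this block is $2^l/m\le2^{-l(2R_0+1)}$, while the signal energy is at least $R_0^{-2}2^{-2lR_0}$. Hence

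$$|\hat\beta-\beta(\theta)|\le C_0/\log m$$

with probability tending to one, uniformly on $\mathcal S_0$.

Let $K(\beta)$ be the least power of two that is at least $m^{2/(4\beta+1)}$. Set

$$E=\{\theta\in\mathcal S_0:|\beta(\theta)-\hat\beta|\le C_0/\log m\},\qquad K=K(\hat\beta).$$

For $\theta\in E$ we have $K(\beta(\theta))\asymp K$ and $K^{-2\beta(\theta)}\asymp\sqrt K/m$.

Fix $\varepsilon>0$. Choose $\sigma$ as in the previous proof, taking the supremum over $\mathcal S_0$, and define $G_m$ as there. The last two conditions of (4.1) hold with $\omega=C\sigma^2K^{1/2-2s}/m$. Moreover,

$$\mathbb E\,\Pi(\mathcal S_0\setminus E\mid D_m)=\mathbb P(\theta\in\mathcal S_0\setminus E)\to0.$$

Together with (a), this gives $\mathbb P(\theta\in\mathcal S_0,\ G_m^c)\le\varepsilon+o(1)$.

For $\theta\in\mathcal S_0$ and an integer $J$, put $N=2^JK(\beta(\theta))$. Let $B_n^*$ be the event that $\theta+h\in C_n$ for some $h\in\mathcal H(N,m,1)$. If $\theta\in E$ and $J$ is large, then $N>K$ and

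$$\|h\|_{-s}^2\ge c\,\sigma^{-2}2^{J(1/2-2s)}\omega\ge\varepsilon^{-3}\omega .$$

Fix such a $J$, independent of $m$, with $2^{J/4}\ge2R_0$. Then (b) gives

$$\limsup_m\operatorname{Av}_m\mathbb P(\theta\in\mathcal S_0,\ B_n^*)\le(1+2C_\alpha)\varepsilon .$$

The perturbation occupies exactly one dyadic block, and

$$2^{J/4}\le N^{\beta(\theta)}|h|\le2^{(J+1)(R_0+1/4)}.$$

By the triangle inequality, $\theta+h\in\mathcal S(R)$ for some $R$ depending only on $J$ and $R_0$. Apply (S.3) with $\mathcal S(R)$ in place of $U$, integrate over $\Pi(\cdot\mid\mathcal S_0)$, and use (c). For this $R$, the limit superior in the theorem is at most

$$e^{9/4}\{(1+2C_\alpha)\varepsilon/\Pi(\mathcal S_0)\}^{1/2}.$$

It is nonincreasing in $R$, and $\varepsilon$ is arbitrary. ∎

## S.2. Proofs in Section 2.2

We first study one block at unit noise level. Let $X=\mu+\xi$ with $\xi\sim N(0,I_p)$. The prior for $\mu$ is $N(0,uI_p)$ given $u$, and $u$ has density $2\kappa^2u^{-3}$ on $[\kappa,\infty)$. Put

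$$b=\frac1{1+u},\qquad b_0=\frac1{1+\kappa},\qquad\bar b=E(b\mid X),\qquad S=|X|^2 .$$

A posterior draw is $\vartheta=(1-b)X+\sqrt{1-b}\,\eta$, where $b$ follows its posterior and $\eta\sim N(0,I_p)$ is independent of $(X,b)$. The posterior mean is $\bar\vartheta=(1-\bar b)X$. Define

$$L=|\mu-\bar\vartheta|^2,\qquad T=|\vartheta-\bar\vartheta|^2,\qquad V=(1-\bar b)p,\qquad\Psi=\bar b\,(p-b_0S)_+,$$

and $\Lambda=1+\log p+\log(1+1/\kappa)$. Expectations are taken with $\mu$ fixed.

**Lemma S.2.** *There is an absolute constant $C$ such that the following hold for all $\mu$.*

*(i) $E|T-V|+E|L-V+\Psi|\le C\Lambda^2\sqrt p$.*

*(ii) If $|\mu|^2\ge p\kappa$, then $E\Psi\le2\sqrt p$.*

*(iii) $EV\le\min(p,\ p\kappa+2|\mu|^2)+C\Lambda\sqrt p$.*

*(iv) For fixed $p$, $E\big|T-|\eta|^2\big|+E\big|L-|\xi|^2\big|\to0$ as $\kappa\to\infty$, uniformly in $\mu$.*

*Proof.* The posterior density of $b$ is proportional to $(1-b)^{-3}b^{p/2+1}e^{-bS/2}$ on $(0,b_0]$. Let $b_*=\min(b_0,p/S)$ and $\gamma=b_*S/p\le1$. The density of $y=b/b_*$ is proportional to

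$$q(y)=(1-b_*y)^{-3}\,y\,\exp\{\tfrac p2(\log y-\gamma(y-1))\},\qquad0<y\le b_0/b_* .$$

On $[1-1/(2p),1]$ we have $q\ge c$, so $\int q\ge c/p$.

If $\gamma<1$, then $y\le1$ throughout the support. In either case, replacing $\gamma$ by $1$ can only increase $q$. We also have $(1-b_*y)^{-3}\le(1+1/\kappa)^3$ and

$$p(y-1-\log y)\ge cp\min\{(y-1)^2,|y-1|\}\ge c(\sqrt p\,|y-1|-1).$$

The normalized density is therefore at most $Ce^{3\Lambda}y\,e^{-c\sqrt p|y-1|}$. This gives $P(\sqrt p\,|y-1|>x\mid X)\le\min(1,Ce^{3\Lambda-cx})$, and hence

$$E\{(b-b_*)^2\mid X\}\le C\Lambda^2b_*^2/p.\tag{S.4}$$

Write $\nu=\operatorname{Var}(b\mid X)$. Using $b_*S\le p$ and $\bar b\le\min(b_0,C\Lambda b_*)$, we obtain

$$\nu S\le C\Lambda^2b_0,\qquad p\sqrt\nu+S|\bar b-b_*|\le C\Lambda\sqrt p,\qquad\bar b^2S\le C\Lambda b_0p.\tag{S.5}$$

Expanding the squares gives

$$T-V=(\bar b-b)^2S+2(\bar b-b)\sqrt{1-b}\,X^T\eta+(1-b)(|\eta|^2-p)+(\bar b-b)p,$$

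$$L-V+\Psi=(1-2\bar b)(|\xi|^2-p)-2\bar b\,\xi^T\mu+\bar bS(\bar b-b_*).$$

The first line has conditional mean absolute value at most $\nu S+2\sqrt{\nu S}+\sqrt{2p}+p\sqrt\nu$. In the second line, $\bar b|\mu|\le\bar b\sqrt S+|\xi|$, so

$$E|\bar b\,\xi^T\mu|\le(E\bar b^2|\mu|^2)^{1/2}\le C\sqrt{\Lambda p}.$$

Together with (S.5), these bounds prove (i).

For (ii), note that $ES=p+|\mu|^2$ and $\operatorname{Var}S=2p+4|\mu|^2\le4ES$. The hypothesis gives $b_0\ge p/ES$. Hence $E\Psi\le p\,E|S-ES|/ES\le2\sqrt p$.

For (iii), we have $V\le p$. By (S.4), also

$$V\le p(1-b_*)+C\Lambda\sqrt p\le p\kappa+(S-p)_++C\Lambda\sqrt p .$$

Finally, $E(S-p)_+\le|\mu|^2+2|\mu|+\sqrt{2p}\le2|\mu|^2+3\sqrt p$.

For (iv), $b\le b_0\to0$ and $\Lambda$ stays bounded. By (S.5), both $(\bar b-b)X$ and $\bar bX$ tend to zero in mean square, uniformly in $\mu$. Now use $T=|(\bar b-b)X+\sqrt{1-b}\,\eta|^2$ and $L=|\xi-\bar bX|^2$. ∎

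**Proof of Theorem 2.3.** The posterior factorizes over blocks. Apply Lemma S.2 to block $l$ with

$$p=2^l,\qquad X=\sqrt n\,Y_{(l)},\qquad\mu=\sqrt n\,\theta_{(l)},\qquad\kappa=n\delta_l .$$

Then $\Lambda_l\le C(1+l^2)$ for all $n$. Since $s>1/4$,

$$e_k=\sum_{l>k}(1+l^4)2^{l(1/2-2s)}\to0\qquad(k\to\infty).$$

Fix $k$ and set

$$G=\sum_{l\le k}2^{-2ls}|\xi_l|^2,\quad G'=\sum_{l\le k}2^{-2ls}|\eta_l|^2,\quad V=\sum_{l>k}2^{-2ls}V_l,\quad\Psi=\sum_{l>k}2^{-2ls}\Psi_l .$$

Here $\xi_l$ and $\eta_l$ are the normal vectors of block $l$. The last two series have finite expectation, by (i) and (iii). Let $\vartheta$ now be a draw from the full posterior. Then

$$n\|\theta-\bar\theta_n\|_{-s}^2=G+V-\Psi+\Xi,\qquad n\|\vartheta-\bar\theta_n\|_{-s}^2=G'+V+\Xi',$$

where (i) and (iv) give

$$\limsup_n\sup_{\theta\in\ell_2}E_\theta(|\Xi|+|\Xi'|)\le Ce_k .$$

The variables $G$ and $G'$ have the same continuous distribution function $F$, and $G'$ is independent of the data. Each contains an independent $\chi_1^2$ summand. Hence $F(x+t)-F(x)\le\sqrt t$ for all $x$, all $t>0$ and all $k$.

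*Parts (1) and (2).* Given $\varepsilon\in(0,1)$, choose $k$ with $Ce_k<\varepsilon^4$. For large $n$ and every $\theta$, Markov's inequality gives an event of probability at least $1-2\varepsilon$ on which

$$|\Xi|\le\varepsilon^2,\qquad P(|\Xi'|>\varepsilon^2\mid D_n)\le\varepsilon .$$

On this event, the conditional distribution function of $G'+\Xi'$ is uniformly within $2\varepsilon$ of $F$. Its $(1-\alpha)$-quantile is $x_n=nr_n^2-V$, so

$$|F(x_n)-(1-\alpha)|\le2\varepsilon .$$

The ball covers $\theta$ exactly when $G-\Psi+\Xi\le x_n$. Since $\Psi\ge0$, this holds on our event whenever $F(G)<1-\alpha-3\varepsilon$. As $F(G)$ is uniform on $[0,1]$, we get $\operatorname{cov}_n(\theta)\ge1-\alpha-5\varepsilon$ for all $\theta$.

In the setting of Part (2), take also $k\ge l_0$. By (ii), $E_\theta\Psi\le2e_k$, so $\Psi$ can be absorbed into $\Xi$. On the corresponding event, coverage then requires $F(G)\le1-\alpha+3\varepsilon$. Hence $\operatorname{cov}_n(\theta)\le1-\alpha+5\varepsilon$. This proves Part (2) and completes Part (1).

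*Part (3).* Markov's inequality gives $\alpha r_n^2\le E(\|\vartheta-\bar\theta_n\|_{-s}^2\mid D_n)$. If $\|\theta\|_\beta\le M$, then $2^l\delta_l+2|\theta_{(l)}|^2\le C2^{-2l\beta}$. By (i) and (iii),

$$nE_\theta r_n^2\le C+C\sum_{l\ge0}2^{-2ls}\min(2^l,n2^{-2l\beta})\le Cn^{(1-2s)/(2\beta+1)}.$$

Dividing by $n$ gives the claim. ∎

**Proof of Corollary 2.4.** Theorem 2.1(1) excludes $s<1/4$. For $s>1/4$, use $\Pi_*$ and Theorem 2.3(1). ∎

## S.3. Proofs in Section 3

**Proof of Theorem 3.1.** Since $\beta>1/2$ and the basis is uniformly bounded, $\|f_\theta-f_{\theta'}\|_\infty\le C\|\theta-\theta'\|_\beta$. Thus $H^\beta\cap\Theta$ is open in $H^\beta$, and $\theta\mapsto P_\theta$ is continuous there in total variation. On a compact subset $E$, the functions $f_\theta$ take values in a common compact subset of the allowed range, and $\sigma(\theta)$ is bounded.

The only other model-specific step in the proof of Theorem 2.1 is Lemma S.1. It suffices to replace it by

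$$E_hP_{\theta+h}(B)\le CP_\theta(B)^{1/2}+o(1),\tag{S.6}$$

uniformly in $\theta\in E$, $n\le3m$ and $B$, where $N=\lceil m^{2/(4\beta+1)}\rceil$.

Put $u_h=\sum_jh_j\varphi_j$. Here $\tau\asymp N^{-\beta-1/2}$, so $\|u_h\|_\infty\le CN^{1/2-\beta}\to0$. By Khintchine's inequality,

$$m\,E_h\|u_h\|_{L^3}^3\le Cm(\tau^2N)^{3/2}\le CN^{1/2-\beta}\to0 .$$

Thus the set $\mathcal G=\{h:m\|u_h\|_{L^3}^3\le1\}$ has probability tending to one.

For a single observation, we claim that

$$E_\theta\Big\{\frac{dP_{\theta+h}}{dP_\theta}\,\frac{dP_{\theta+h'}}{dP_\theta}\Big\}\le1+h^TJ_\theta h'+C\big(\|u_h\|_{L^3}^3+\|u_{h'}\|_{L^3}^3\big),\tag{S.7}$$

where the operator norm of $J_\theta$ is bounded uniformly on $E$.

For densities, the left side equals $1+\int u_hu_{h'}/f_\theta$, which gives (S.7).

For regression, let $p_\mu$ be the response density with mean $\mu$, and let $v(\mu)$ be its variance. The function

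$$(\mu,u,u')\mapsto\int p_{\mu+u}\,p_{\mu+u'}/p_\mu$$

is smooth for $\mu$ in a compact set and $u,u'$ small. It equals one when $uu'=0$, and its mixed derivative at $u=u'=0$ is $1/v(\mu)$. It therefore equals $1+uu'/v(\mu)+O(|u|^3+|u'|^3)$. Integrating over $X$ gives (S.7).

Take the $n$th power in (S.7). The second moment of the mixture likelihood ratio, restricted to $h\in\mathcal G$, is at most

$$C\,E_{h,h'}\exp(nh^TJ_\theta h')\le C\,E_{h'}\exp(n^2\tau^2|J_\theta h'|^2/2)\le C\exp(Cn^2\tau^4N)\le C .$$

The Cauchy–Schwarz inequality gives (S.6). ∎

## S.4. Proofs in Section 4

**Proof of Theorem 4.1.** Write $W^i=W(Z_i)=\theta+\epsilon_i$. Given $\theta$, the $\epsilon_i$ are independent and centered, with covariance at most $\sigma^2I$. Define

$$\mathcal R_n=\mathbb E|A(\theta-\bar\theta_n)|^2,\qquad\Delta_n=\mathbb E|A(\bar\theta_n-\bar\theta_{n-1})|^2 .$$

The posterior mean has no larger Bayes risk than the average of the $W^i$, and it is a martingale. Therefore

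$$\mathcal R_n\le\sigma^2\|A\|_{HS}^2/n,\qquad\Delta_n=\mathcal R_{n-1}-\mathcal R_n.\tag{S.8}$$

Fix $n\ge3$. Let $\bar\theta^{(i)}$ be the posterior mean given $D_n$ with $Z_i$ deleted, and $\bar\theta^{(ik)}$ the one with $Z_i$ and $Z_k$ deleted. Put $\tilde\theta=n^{-1}\sum_i\bar\theta^{(i)}$. Consider the statistic

$$\hat Q_n=\frac1{n(n-1)}\sum_{i\ne k}(W^i)^TAW^k-\frac2n\sum_i(W^i)^TA\bar\theta^{(i)}+\bar\theta_n^TA\bar\theta_n .$$

Substituting $W^i=\theta+\epsilon_i$ gives

$$\hat Q_n-Q_n=U+\frac2n\sum_iV_i+2\theta^TA(\bar\theta_n-\tilde\theta),\tag{S.9}$$

where

$$U=\frac1{n(n-1)}\sum_{i\ne k}\epsilon_i^TA\epsilon_k,\qquad V_i=\epsilon_i^TA(\theta-\bar\theta^{(i)}).$$

We bound the three terms of (S.9) in mean square.

First, $U$ is a degenerate U-statistic given $\theta$, so

$$\mathbb EU^2\le\frac{2\sigma^4\|A\|_{HS}^2}{n(n-1)}.$$

Second, $\bar\theta^{(i)}$ does not involve $Z_i$, so $\mathbb EV_i^2\le\sigma^2\mathcal R_{n-1}$. For $i\ne k$, write $V_i=V_i'+V_i''$, where

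$$V_i'=\epsilon_i^TA(\theta-\bar\theta^{(ik)}),\qquad V_i''=\epsilon_i^TA(\bar\theta^{(ik)}-\bar\theta^{(i)}),$$

and split $V_k$ in the same way. The variable $V_i'$ does not involve $Z_k$, while $V_k$ is centered given $\theta$ and the other observations. Hence $\mathbb EV_i'V_k=0$. Integrating out $Z_i$ similarly gives $\mathbb EV_i''V_k'=0$. By Cauchy–Schwarz and exchangeability,

$$\mathbb EV_iV_k=\mathbb EV_i''V_k''\le\sigma^2\Delta_{n-1}.$$

Consequently,

$$\mathbb E\Big(\frac1n\sum_iV_i\Big)^2\le\frac{\sigma^2\mathcal R_{n-1}}n+\sigma^2\Delta_{n-1}.$$

Third, $|\theta|\le\sigma$. Jensen's inequality and exchangeability give

$$\mathbb E\{\theta^TA(\bar\theta_n-\tilde\theta)\}^2\le\sigma^2\Delta_n .$$

Since $\hat Q_n$ is a function of $D_n$, these three bounds and (S.8) yield

$$\mathbb E\operatorname{Var}(Q_n\mid D_n)\le\mathbb E(\hat Q_n-Q_n)^2\le\frac{18\sigma^4\|A\|_{HS}^2}{n(n-1)}+12\sigma^2(\Delta_{n-1}+\Delta_n).$$

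By telescoping, the sum over $n>m$ is at most $42\sigma^4\|A\|_{HS}^2/(m-1)$.

For the covariance term, let $g$ be a finitely supported unit vector. Conditioning first on $\theta$ and then on $D_{n+1}$ shows that

$$(A\Gamma_ng)_j=\operatorname{Cov}\{(A\theta)_j,\ g^TW^{n+1}\mid D_n\}=\operatorname{Cov}\{(A\bar\theta_{n+1})_j,\ g^TW^{n+1}\mid D_n\}.$$

Thus row $j$ of $A\Gamma_n$ has squared norm at most $\sigma^2\operatorname{Var}\{(A\bar\theta_{n+1})_j\mid D_n\}$. It follows that $\mathbb E\|A\Gamma_n\|_{HS}^2\le\sigma^2\Delta_{n+1}$. The sum over $n>m$ is at most $\sigma^4\|A\|_{HS}^2/(m+1)$. ∎

**Proof of Proposition 4.2.** We may assume $\varepsilon\le1/2$. In this proof, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $H^{-s}$, constants depend only on $\alpha$, and $\operatorname{Av}$ is the average over $m<n\le2m$. Primes denote quantities computed under the prior $\Pi'=\Pi(\cdot\mid E)$. Since $\mathbb P(B_n)\le\varepsilon+\mathbb P'(B_n)$, it suffices to bound $\operatorname{Av}\mathbb P'(B_n)$.

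*Step 1: the shell.* Define

$$\tau_n=\mathbb E'(\|\theta-\bar\theta_n'\|^2\mid D_n),\qquad v_n^2=\operatorname{Var}'(\|\theta-\bar\theta_n'\|^2\mid D_n),$$

$$\lambda_n=\sup_{\|g\|\le1}\operatorname{Var}'(\langle g,\theta\rangle\mid D_n).$$

Let $A=\operatorname{diag}(a_1,\dots,a_K)$. By (4.1) and Jensen's inequality, the part of $\theta-\bar\theta_n'$ beyond coordinate $K$ has norm at most $2\sqrt\omega$. Also, the largest eigenvalue of $A^{1/2}\Gamma_n'A^{1/2}$ is the spectral radius of $A\Gamma_n'$. Hence

$$v_n\le\operatorname{Var}'(Q_n'\mid D_n)^{1/2}+4\omega,\qquad\lambda_n\le2\|A\Gamma_n'\|_{HS}+2\omega .$$

Theorem 4.1 for $\Pi'$ and the last condition in (4.1) now give

$$\operatorname{Av}\mathbb E'(v_n+\lambda_n)\le C\omega.\tag{S.10}$$

*Step 2: the mass outside $E$.* Put $w_n=\Pi(E\mid D_n)$. The law of $D_n$ under $\mathbb P'$ has density $w_n/\Pi(E)$ with respect to its law under $\mathbb P$. Since $\mathbb Ew_n^2\ge\Pi(E)^2$,

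$$\mathbb E'(1-w_n)\le1-\Pi(E)\le\varepsilon.\tag{S.11}$$

For type (M) we must also compare the two posterior means. For a finitely supported $g$ with $|g|=1$,

$$w_n\,g^T(\bar\theta_n'-\bar\theta_n)=\operatorname{Cov}\{1_E(\theta),\ g^T\theta\mid D_n\}=\operatorname{Cov}\{w_{n+1},\ g^TW(Z_{n+1})\mid D_n\}.$$

Consequently,

$$w_n\|\bar\theta_n'-\bar\theta_n\|\le\operatorname{Var}(w_{n+1}\mid D_n)^{1/2}\,\mathbb E(\sigma^2(\theta)\mid D_n)^{1/2}.$$

Under $\mathbb P$, the sequence $w_n$ is a martingale in $[0,1]$, so $\sum_n\mathbb E\operatorname{Var}(w_{n+1}\mid D_n)\le1$. Using Cauchy–Schwarz, (4.1) and $a_1=1$, we get

$$\operatorname{Av}\mathbb E'\|\bar\theta_n'-\bar\theta_n\|\le2\sigma/\sqrt m\le2\sqrt\omega.\tag{S.12}$$

*Step 3: center and radius.* Let $\gamma=\min(\alpha,1-\alpha)/4$ and $t\ge1$. Let $F_n$ be the event that

$$w_n\ge1-\gamma,\qquad v_n+\lambda_n\le t^2\omega,$$

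and, for type (M), that $\|\bar\theta_n'-\bar\theta_n\|\le t\sqrt\omega$. By (S.10)–(S.12) and Markov's inequality,

$$\operatorname{Av}\mathbb P'(F_n^c)\le C(\varepsilon+1/t).$$

Fix data in $F_n$. For any center $c$, put $d=\|c-\bar\theta_n'\|$. Then

$$\|\theta-c\|^2=\|\theta-\bar\theta_n'\|^2-2\langle\theta-\bar\theta_n',\ c-\bar\theta_n'\rangle+d^2.\tag{S.13}$$

Under $\Pi'(\cdot\mid D_n)$, this variable has mean $\tau_n+d^2$ and standard deviation at most $t^2\omega+2dt\sqrt\omega$. By Chebyshev's inequality, it lies within $d^2/2+Ct^2\omega$ of its mean with probability at least $1-\gamma$.

The same event has probability at least $w_n(1-\gamma)\ge1-2\gamma$ under the full posterior. Since $1-2\gamma>\max(\alpha,1-\alpha)$, every center $c$ satisfies

$$\tau_n+d^2/2-Ct^2\omega\ \le\ r_n(c)^2\ \le\ \tau_n+3d^2/2+Ct^2\omega.\tag{S.14}$$

We deduce that, for either type of ball,

$$r_n^2\le\tau_n+Ct^2\omega,\qquad\|c_n-\bar\theta_n'\|\le Ct\sqrt\omega.\tag{S.15}$$

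For type (M), the second bound is part of $F_n$, and the first follows from (S.14). For type (S), take $c=\bar\theta_n'$ in (S.14) and use $1/n\le\omega$ to get the first bound. The lower bound in (S.14) at $c=c_n$ then gives the second.

*Step 4: the perturbation.* Under $\mathbb P'$, the conditional law of $\theta$ given the data is $\Pi'(\cdot\mid D_n)$. Apply Chebyshev's inequality to (S.13) with $c=c_n$, and use (S.15). On $F_n$, with conditional probability at least $1-t^{-2}$,

$$\|\theta-c_n\|^2\ge r_n^2-Ct^3\omega .$$

By Step 1 and (S.15), the part of $\theta-c_n$ beyond coordinate $K$ has norm at most $Ct\sqrt\omega$. Hence, simultaneously for all $h$ vanishing on the first $K$ coordinates,

$$\|\theta+h-c_n\|^2\ge r_n^2-Ct^3\omega-Ct\sqrt\omega\,\|h\|+\|h\|^2 .$$

The right side exceeds $r_n^2$ when $\|h\|^2\ge C_1t^3\omega$, for a suitable constant $C_1$. If $L\ge C_1$, take $t=(L/C_1)^{1/3}$ to obtain

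$$\operatorname{Av}\mathbb P'(B_n)\le C(\varepsilon+L^{-1/3}).$$

If $L<C_1$, the claim is trivial after enlarging $C_\alpha$. ∎

**Proof of Corollary 4.3.** Apply Proposition 4.2 with $E=\{\|\theta\|_\beta\le M\}$, $\varepsilon=0$, $\sigma^2=1+M^2$,

$$K=\lceil m^{2/(4\beta+1)}\rceil,\qquad\omega=C\sigma^2K^{1/2-2s}/m .$$

For an integer $J\ge2$, use the perturbations $\mathcal H(JK,m,1)$. By (S.1), they satisfy

$$\|h\|_{-s}^2\ge L\omega\quad\text{with }L=c\,\sigma^{-2}J^{1/2-2s},\qquad\|h\|_\beta\le CJ^{\beta+1/4}.$$

Put $M'=M+CJ^{\beta+1/4}$. As in (S.3), the average in the corollary is at most $e^{9/4}(C_\alpha L^{-1/3})^{1/2}$. This is at most $\delta$ for large $J$, and the choice of $J$ depends on neither $m$ nor the prior. ∎
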